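\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Av}{\mathsf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\gen}{\operatorname{gen}}

\title[Uniform stability under $\phi$-mixing]{Optimal Generalization Bounds for Uniformly Stable Algorithms under $\phi$-Mixing\\ of Any Polynomial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

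\begin{abstract}
We determine the worst-case generalization error of uniformly stable algorithms trained on polynomially $\phi$-mixing data. If $\phi_t\le(\tau/t)^k$ for some $k>0$, the error is, at every confidence level, at most a constant times the optimal bound for $n/\tau$ independent samples and stability parameter $\tau\gamma$. The bound contains no factor $\log n$, the mixing coefficients need not be summable, and the constant depends only on $k$.
\end{abstract}
\maketitle

\section{Introduction}
Let $z=(z_1,\dots,z_n)$ be a sequence of observations in a Polish space $Z$, each with distribution $\rho$, and let $\ell(z;\zeta)\in[0,L]$ be the loss at a point $\zeta$ of the hypothesis that an algorithm learns from $z$. The algorithm is $\gamma$-uniformly stable if changing one observation changes $\ell(z;\zeta)$ by at most $\gamma$. Our aim is to bound the generalization error
\[
\gen(z)=\int_Z\ell(z;\zeta)\,d\rho(\zeta)-\frac1n\sum_{i=1}^n\ell(z;z_i)
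\]
when the observations are dependent, with $\phi$-mixing coefficients $\phi_t\le(\tau/t)^k$.

Our main finding is that for every $k>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\gen(z)|\le C_k\left(\tau\gamma\log\frac e\delta+L\sqrt{\frac{\tau\log(e/\delta)}{n}}\right).
\end{equation}
The corresponding moment bound is sharp in all of $\gamma$, $L$, $\tau$, $n$ and the order of the moment. Thus the exponent $k$ affects only the constant, and nothing changes at $k=1$, where the coefficients cease to be summable. As an application, regularized empirical risk minimization in a Hilbert space has excess risk $O(\sqrt{\tau\log(e/\delta)/n})$ for convex Lipschitz losses.

For independent samples, Bousquet and Elisseeff \cite{BE} proved a bound with stability term $\gamma\sqrt{n\log(1/\delta)}$. Feldman and Vondr\'ak \cite{FV} reduced this term to $\gamma\log n\log(n/\delta)$, and Bousquet, Klochkov and Zhivotovskiy \cite{BKZ} to $\gamma\log n\log(1/\delta)$. Recently, Nguyen-Cung and Nguyen \cite{NN1} removed the last factor $\log n$; for lower bounds see \cite{Dew,NN2}. The dependent problem was taken up by Mohri and Rostamizadeh \cite{MR}, who also allow the test point to depend on the sample. Their bound for polynomial $\phi$-mixing requires $k>1$, and it tends to zero only if $\gamma=o(n^{-1/2})$. Fu \emph{et al.} \cite{Fu} obtained bounds of order $n^{-1/2}$ up to logarithmic factors, under the stronger assumption of $\psi$-mixing. Agarwal and Duchi \cite{AD} and Chatterjee \emph{et al.} \cite{CMS} treat mixing data through the stability of an online learner, which gives bounds in terms of regret. These works leave open whether the optimal bound for independent samples survives in the $\phi$-mixing setting of \cite{MR}. Inequality \eqref{eq:main} shows that it does.

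The proof in \cite{NN1} counts fixed points of a random map of the cube and then exchanges single coordinates between two independent samples. Both steps rely on a product measure, so we argue differently. As in \cite{FV,BKZ}, we hold out subsets of geometrically decreasing size, and each scale contributes a term of order $\gamma$. We show that the part of the loss which is additive over the held-out blocks cancels between consecutive scales. The variance of what remains is controlled by the increase of a bounded potential, so its sum over all scales is of constant order. The principle that a Lipschitz function is nearly affine at most scales is familiar from harmonic analysis \cite{Dor}. For the short scales, where blocks cannot be made independent with probability $1-\delta$, we use a coupling that removes the dependence at the price of a few altered observations.

Section~\ref{sec:mix} recalls the $\phi$-mixing coefficients. Section~\ref{sec:stable} states the assumptions and proves a first bound, with an additive term $\gamma\log n$. Section~\ref{sec:free} removes this term, resulting in Theorem~\ref{thm:main}. Section~\ref{sec:rates} treats optimality and learning rates, and Appendix~\ref{app} lists the standard facts that we use.

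\section{The measure of dependence ($\phi$-mixing coefficients)}\label{sec:mix}
For $\sigma$-fields $\mathcal F$ and $\cG$, put
\[
\phi(\mathcal F,\cG)=\sup\{|\Prob(B\mid A)-\Prob(B)|:A\in\mathcal F,\ \Prob(A)>0,\ B\in\cG\};
\]
see \cite{Bra} for background.

\begin{definition}
The $\phi$-mixing coefficients of $z=(z_1,\dots,z_n)$ are
\[
\phi_t=\max_s\phi\bigl(\sigma(z_1,\dots,z_s),\sigma(z_{s+t},\dots,z_n)\bigr),\qquad t\ge1,
\]
with $\phi_t=0$ for $t\ge n$.
\end{definition}
Thus, after skipping $g$ observations, the conditional law of the whole future is within total variation distance $\phi_{g+1}$ of its unconditional law.

\subsection{Examples}
A stationary Markov chain with mixing time $t_{\rm mix}$ has $\phi_t\le2^{-\lfloor t/t_{\rm mix}\rfloor}\le2t_{\rm mix}/t$. Slow decay occurs for sequences with long memory. Let $z_1$ be a uniform sign and, given $z_1$, let $z_2,z_3,\dots$ be independent signs with means $z_1t^{-1/2-k}/4$. Pinsker's inequality gives $\phi_t=O(t^{-k})$. For $k<1/2$, revealing $z_1$ moves the conditional mean of $\sum_{t\le n}z_t$ by an amount of order $n^{1/2-k}$. Hence a single observation can have unbounded influence under our assumptions.

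\section{Uniformly stable algorithms on $\phi$-mixing sequences}\label{sec:stable}
Throughout, $d_H$ is the Hamming distance, the word Lipschitz refers to $d_H$, and $[n]=\{1,\dots,n\}$.

\begin{assumption}\label{A1}
Each $z_i$ has distribution $\rho$, and there are $\tau\ge1$ and $k>0$ such that $\phi_t\le(\tau/t)^k$ for all $t\ge1$.
\end{assumption}

\begin{assumption}\label{A2}
The function $\ell:Z^n\times Z\to[0,L]$ is measurable, and $\ell(\cdot\,;\zeta)$ is $\gamma$-Lipschitz for every $\zeta$.
\end{assumption}

Stationarity is not required. Since $\phi_t\le1$, we may assume $k\le1$. Put $\kappa=k/8$. Unless indicated otherwise, the positive constants $c,C$ depend only on $k$ and may change from line to line.

We first work in a normalized setting, to which the general case is reduced in the proof of Theorem~\ref{thm:main}. Let $Z$ be finite, and let $H$ be a linear space of functions on $Z$ with seminorm $\|h\|^2=\int h^2d\rho_0$ for a probability measure $\rho_0$. Call a finite random sequence \emph{regular} if
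\[
\phi_{g+1}\le g^{-k}/100\quad(g\ge1),\qquad \E h(z_i)=0,\quad \E h(z_i)^2=\|h\|^2\quad(h\in H).
\]
Subintervals and independent concatenations of regular sequences are regular. To \emph{cut} a sequence into intervals means to replace its law by the product of the laws of these intervals. A \emph{past} is a value of $(z_1,\dots,z_s)$ of positive probability, where $s\ge0$.

A \emph{kernel} is a map $h:Z^n\to H$, written $h(z;\zeta)$. Means, bounds and Lipschitz constants of kernels are understood for each fixed $\zeta$. For a set $I$ of indices, put
\[
\av h_I=\frac1{|I|}\sum_{i\in I}h(z;z_i).
\]
For a family $\cA$ of disjoint intervals, $\av h_\cA$ refers to their union. The operator $\Av_\cA$ replaces each block $z_a$, $a\in\cA$, by a separate independent copy and takes the expectation over these copies. In all propositions of Sections~\ref{sec:stable} and~\ref{sec:free}, $z$ is regular.

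The usual concentration inequalities for mixing sequences \cite{Sam,KR} involve sums of mixing coefficients, which may diverge here. We therefore use a doubling argument of the kind applied to partial sums in \cite{Ibr,PUW}.

\begin{proposition}\label{prop:conc}
Let $x$ be a past of length $s$ and let $I=(s,s+m]$.
\begin{enumerate}[\rm(i)]
\item If $f$ is a $1$-Lipschitz function of $z_I$, then for all real $\lambda$,
\[
\E\bigl[e^{\lambda(f-\E[f|x])}\mid x\bigr]\le e^{C\lambda^2m},\qquad|\E[f\mid x]-\E f|\le Cm^{1/2-\kappa}.
\]
\item If $h\in H$ and $S=\sum_{i\in I}h(z_i)$, then $\E S^2\le Cm\|h\|^2$. If moreover $|h|\le1/5$, then
\[
\E[e^S\mid x]\le e^{C+Cm\|h\|^2},\qquad \E e^S\le e^{Cm\|h\|^2}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The least $\sigma$ such that $\E e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$ defines a norm on centered variables. Let $\sigma_m$ be the supremum of this norm of $f-\E[f|x]$ given $x$, over all pasts and all $1$-Lipschitz functions of at most $m$ subsequent coordinates. Let $w_m$ be the corresponding supremum of $|\E[f|x]-\E[f|x']|$ over pasts of equal length.

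Freezing the first $g$ arguments of $f$ changes it by at most $g$. The laws of the other arguments given $x$ and $x'$ can be coupled to agree outside an event of probability $\eta\le2\phi_{g+1}\le1/50$. By Cauchy--Schwarz, the difference $w$ of the two means of the frozen function satisfies $|w|\le2\sigma_m\sqrt\eta+\eta|w|$. Taking $g=\lceil m^{1/4}\rceil$, we get
\[
w_m\le4m^{1/4}+Cm^{-\kappa}\sigma_m.
\]
Now let $f$ depend on $2m$ coordinates. Let $f_1$ be its conditional mean given $x$ and the first $m$ of them, and let $f_0$ be its integral over the unconditional law of the last $m$. Then $f_0$ is $1$-Lipschitz and $|f_1-f_0|\le w_m$. By successive conditioning, $(f-f_1)+(f_0-\E[f_0|x])$ has norm at most $\sqrt2\sigma_m$. Hoeffding's lemma for $f_1-f_0$ then gives $\sigma_{2m}\le\sqrt2\sigma_m+w_m$. Hence
\[
\frac{\sigma_{2m}}{\sqrt{2m}}\le(1+Cm^{-\kappa})\frac{\sigma_m}{\sqrt m}+Cm^{-1/4}.
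\]
Iterating over powers of two gives $\sigma_m\le C\sqrt m$, and then $w_m\le Cm^{1/2-\kappa}$.

(ii) Let $v_m$ be the largest standard deviation of a sum over an interval of length at most $m$. Omitting $g$ terms in the middle and using Lemma~\ref{lem:cov}, we have
\[
v_{2m}\le(2+4\phi_{g+1}^{1/2})^{1/2}v_m+g\|h\|.
\]
The same iteration gives $v_m\le C\sqrt m\|h\|$.

Suppose that $|h|\le1$ and $\|h\|>0$, and put $u=\max(1,\lfloor c/\|h\|^2\rfloor)$. For small $c$, a sum of at most $u$ consecutive terms exceeds $1$ in absolute value with probability at most $1/20$. Skipping one term, we see that given any past, the subsequent partial sums satisfy $|S_t|>2$ with probability at most $1/10$, for each $t\le u$.

We now use Ottaviani's argument. Stop when $|S_t|$ first exceeds $4$. Then $|S_t|\le5$, and $|S_u|>2$ follows with conditional probability at least $9/10$. So we stop by time $u$ with probability at most $1/9$. Restarting at the stopping time gives $\Prob(\max_{t\le u}|S_t|>5j\mid x)\le9^{-j}$, and thus $\E[e^{|S_t|/5}\mid x]\le C$ for $t\le u$. Dividing $I$ into $\lceil m/u\rceil\le1+Cm\|h\|^2$ intervals and rescaling $h$ proves the conditional bound. For the last bound, apply the conditional one to $M$ independent copies of $z_I$, take $M$-th roots and let $M\to\infty$.
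\end{proof}

We record two consequences. Let $\widetilde\E$ denote expectation after cutting into $R$ intervals of length at most $b$. Replacing conditional laws by marginals, from the last interval to the first, gives
\begin{equation}\label{eq:cut}
|\E f-\widetilde\E f|\le C_1Rb^{1/2-\kappa}\qquad\text{for $1$-Lipschitz $f$.}
\end{equation}
Next, let $h$ be a $\Lambda$-Lipschitz kernel of a regular sequence of length $m$, with $|\E h|\le\Lambda\sqrt m$. Part (i) and Jensen's inequality in $\zeta$ give
\begin{equation}\label{eq:square}
\E\exp\bigl(c\|h\|^2/(\Lambda^2m)\bigr)\le2 .
\end{equation}

The next proposition shows that a cut needs only $O(1)$ altered observations, provided that we ask for domination of laws instead of equality.

\begin{proposition}\label{prop:repair}
Let $x$ be a past and let $I$ be an interval directly following it. There are random sequences $y,y'$ and an integer $M\ge0$ such that $y$ has the law of $z_I$ given $x$, and
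\[
d_H(y,y')\le2M,\qquad\E7^M\le C,\qquad\E[6^{-M}f(y')]\le\E f(z_I)\quad\text{for all }f\ge0.
\]
\end{proposition}
\begin{proof}
Call a law on an interval admissible if it is a mixture of its conditional laws given the preceding pasts. We show by induction on the length $m$ that for any admissible $Q,P$ there is a triple with
\[
y\sim Q,\quad d_H(y,y')\le2M,\quad\Prob(M>j)\le0.08^j,\quad\E[6^{-M}1_{y'=v}]\le P(v)\ \text{ for all }v.
\]
For $m=0$ take $M=0$. Otherwise number the coordinates $1,\dots,m$, and let $Q',P'$ be the marginals of coordinates $2,\dots,m$. Their total variation distance is at most $0.02$. Prefixes below start at coordinate $2$.

Let $T_0$ be the first $u$ with $Q'(y_{\le u})>2P'(y_{\le u})$. Since $Q'(T_0<\infty)\ge2P'(T_0<\infty)$, we have $Q'(T_0<\infty)\le0.04$. Put $\pi_u=Q'(T_0=u\mid y_{<u})$, and let $T_1$ be the first $u$ with $\sum_{i\le u}\pi_i>1$. By Markov's inequality, $Q'(T_1<\infty)\le0.04$. Let $T=\min(T_0,T_1)$. The event $T_1=u$ is determined by $y_{<u}$, so along every path $v$,
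\[
\sum_uQ'(T=u\mid v_{<u})\le\sum_{u<T_1}\pi_u+1\le2 .
\]

Generate $y_2,y_3,\dots$ from $Q'$ up to time $T$, and copy them into $y'$ strictly before time $T$. If $T=\infty$, put $M=1$. If $T=u$, draw $y'_u$ from $P'(\cdot\mid y_{<u})$. The laws $Q'(\cdot\mid y_{\le u})$ and $P'(\cdot\mid y'_{\le u})$ of the later coordinates are admissible. Couple them by induction, with count $M'$, and put $M=1+M'$. The tail bound for $M$ follows. Since $Q'(v_{<u})\le2P'(v_{<u})$ whenever $T\ge u$ along $v$,
\[
\E\bigl[6^{-M}1_{(y'_2,\dots,y'_m)=v}\bigr]\le\frac{2P'(v)}6\Bigl(1+\sum_uQ'(T=u\mid v_{<u})\Bigr)\le P'(v).
\]
Finally, draw $y_1$ and $y_1'$ from $Q$ and $P$, conditionally on the other coordinates of $y$ and $y'$ respectively. Apart from the disagreements counted by $M'$, the sequences can differ only at $1$ and $T$.
\end{proof}

Applying the proposition to $R$ intervals in turn gives $z',M$ with $d_H(z,z')\le2M$, $\E7^M\le C^R$ and $\E[6^{-M}f(z')]\le\widetilde\E f$ for $f\ge0$. Since $6e^{4/30}\le7$, Cauchy--Schwarz yields
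\begin{equation}\label{eq:transfer}
\E e^{f}\le C^R\bigl(\widetilde\E e^{2\tilde f}\bigr)^{1/2}\quad\text{if }f(v)\le\tilde f(v')+\tfrac1{30}d_H(v,v')\text{ for all }v,v'.
\end{equation}

We can now prove a first generalization bound. Its stability term is of order $\log n+\log(1/\delta)$.

\begin{proposition}\label{prop:weak}
If $h$ is a $1$-Lipschitz kernel with $\E h=0$, then
\[
\E\exp(c\av h_{[n]})\le(2n)^C.
\]
\end{proposition}
\begin{proof}
We may take $n\ge2$. Put $U=\lceil\log_2n\rceil$ and divide $[n]$ into $U$ \emph{segments} of length at most $2n/U$. Since $|h|\le n$, the function $\av h_{[n]}$ is $3$-Lipschitz. By \eqref{eq:transfer}, it suffices to prove the bound after cutting into segments. The new mean of $h$ is bounded by $C_1Un^{1/2-\kappa}\le C\sqrt n$, so its empirical average has bounded exponential moments by Proposition~\ref{prop:conc}(i). We may therefore assume that the segments are independent and that $\E h=0$.

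\emph{Decomposition.} For integers $t$ and $0\le u\le U$, let
\[
I_u^t=(t-2^{u+2},t+2^{u+2}]\cap[n],\qquad G_u^t=\{i\in[n]:2^u\le t-i<2^{u+1}\},
\]
and $h_u^t=\Av_{\{I_u^t\}}h$. For $u<U$ put
\[
\Delta_u^t=h_u^t-\tfrac12\bigl(h_{u+1}^{t+2^u}+h_{u+1}^{t+2^{u+1}}\bigr).
\]
This kernel is $2$-Lipschitz, is bounded by $24\cdot2^u$, and does not depend on the coordinates in $I_u^t$.

Fix $i$, and let $\bar h_u$ be the average of $h_u^t$ over the $2^u$ values of $t$ with $i\in G_u^t$. Then $|h-\bar h_0|\le8$ and $\bar h_U=0$, and the same average of $\Delta_u^t$ equals $\bar h_u-\bar h_{u+1}$. Consequently,
\begin{equation}\label{eq:dec}
\av h_{[n]}\le8+\frac1n\sum_{t=1}^{3n}X_t,\qquad X_t=\sum_{u<U}2^{-u}\sum_{i\in G_u^t}\Delta_u^t(z;z_i).
\end{equation}
Put $\Theta_t=\sum_{u<U}2^{-u}\|\Delta_u^t\|^2$. Since $\sum_u2^{-u}\min(d,2^u)^2\le Cd$,
\begin{equation}\label{eq:theta}
\Theta_t(v')\le2\Theta_t(v)+Cd_H(v,v')\qquad\text{for all }v,v'.
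\end{equation}

\emph{One further cut.} Suppose that the sequence is also cut after time $t$, and fix the coordinates after $t$. Then $\Delta_u^t$ is determined by the coordinates preceding $G_u^t$. Proposition~\ref{prop:conc}(ii), applied to the consecutive intervals $G_{U-1}^t,\dots,G_0^t$, shows that $\exp(\lambda X_t-\Theta_t)$ has mean at most $C^U$ under this law, for a small constant $\lambda>0$.

To realize this cut, apply Proposition~\ref{prop:repair} within the segment containing $t$, to the part of it after $t$. Use separate auxiliary randomness for each $t$. Call the modified sequence $z^t$ and the count $M_t$; for $t\ge n$ take $z^t=z$ and $M_t=0$. Then
\[
B_t=\lambda X_t(z^t)-\Theta_t(z^t)-M_t\log6\quad\text{satisfies}\quad\E e^{B_t}\le C^U.
\]
The function $X_t$ is $2U$-Lipschitz in the coordinates after $t$. With \eqref{eq:theta}, this gives
\[
\lambda X_t(z)\le B_t+CUM_t+2\Theta_t(z).
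\]
By \eqref{eq:dec} and H\"older's inequality, it remains to show that the average over $t$ of each term on the right has an exponential moment at most $C^U$.

For $B_t$ this is Jensen's inequality. Next, $(U/n)\sum_tM_t$ is at most twice the sum, over the $U$ segments, of the average of $M_t$ in the segment. These averages are independent, and their exponential moments are bounded by Jensen's inequality.

For the last term, put $h_{-1}^t=h$ and $\Gamma_t=\sum_{u=0}^U2^{-u}\|h_{u-1}^t-h_u^t\|^2$. We use the triangle inequality and the bound $\sum_u2^{-u}(\sum_{j\le u}x_j)^2\le C\sum_j2^{-j}x_j^2$ to obtain
\[
\sum_{t=1}^{3n}\Theta_t\le C\sum_{t=1}^{5n}\sum_{u=0}^U2^{-u}\|h-h_u^t\|^2\le C\sum_{t=1}^{5n}\Gamma_t .
\]
Fix $t$ and cut at the endpoints of all the $I_u^t$. Given the coordinates outside $I_u^t$, the kernel $h_{u-1}^t-h_u^t$ is a $1$-Lipschitz function of those in $I_u^t\setminus I_{u-1}^t$, where $I_{-1}^t=\emptyset$. By \eqref{eq:cut}, its mean is bounded by $C2^{u/2}$. Successive use of \eqref{eq:square} gives $\widetilde\E e^{c\Gamma_t}\le2^{U+1}$. Since $\Gamma_t$ also satisfies \eqref{eq:theta}, inequality \eqref{eq:transfer} gives $\E e^{c\Gamma_t}\le C^U$ with a smaller $c$. Jensen's inequality completes the proof.
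\end{proof}

\section{Bounds without a logarithmic factor}\label{sec:free}
We need three more propositions before the main theorem. The first concerns independent blocks. Its point is that the exponential moment is close to $1$ when a second moment is small.

For a family $\cE$ of blocks of equal length and kernels $u=(u_a)_{a\in\cE}$, write
\[
Q_\cE(u)=\frac1{|\cE|}\sum_{\substack{a,a'\in\cE\\a\ne a'}}\av{u_{a'}}_a .
\]

\begin{proposition}\label{prop:chaos}
Consider $N$ independent regular blocks of equal length and total length $m$. Let $\Lambda\ge1$, and let $\cE$ consist of at least $N/\Lambda$ of the blocks. Suppose that one of the following holds.
\begin{enumerate}[\rm(i)]
\item $Y=\av\Delta_\cE$, where $\Delta$ is a mean-zero $\Lambda$-Lipschitz kernel that does not depend on the blocks of $\cE$, and $v=\E\|\Delta\|^2/m$.
\item $Y=Q_\cE(u)$, where $|\cE|$ is even, each $u_a$ is a mean-zero $\Lambda$-Lipschitz kernel of $z_a$ alone, and $v=\sum_a\E\|u_a\|^2/m$.
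\end{enumerate}
Then $\E e^{\lambda Y}\le1+C(v+1/N)$ for $|\lambda|\le c$, where $c,C$ depend only on $k$ and $\Lambda$.
\end{proposition}
\begin{proof}
(i) Put $d=\|\Delta\|/\sqrt m$. Since $|\Delta|\le\Lambda m$, Proposition~\ref{prop:conc}(ii) gives $\E e^{\lambda Y}\le\E e^{C\lambda^2d^2}$. This is at most $2$ by \eqref{eq:square}, so we may assume $v\le1$.

Let $\mu_i$ be the conditional mean of $d$ given the first $i$ blocks, so that $\mu_0\le1$. The function $d$ is $(\Lambda/\sqrt m)$-Lipschitz. Hence each increment of $\mu$ is sub-Gaussian with variance proxy $C/N$, and $d-\mu_i$ is conditionally sub-Gaussian with variance proxy $C$. Let $T$ be the first $i$ with $\mu_i>1$. Doob's inequality gives $\Prob(T<\infty)\le v$. If $d>s\ge4$, then either some increment exceeds $s/4$, or $T<\infty$ and $d-\mu_T>s/2$. Thus
\[
\Prob(d>s)\le Ne^{-cNs^2}+ve^{-cs^2},\qquad s\ge4.
\]
Integrating this bound, and using $e^{C\lambda^2\min(d,4)^2}-1\le Cd^2$, proves the claim.

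(ii) Split $\cE$ uniformly at random into halves $\cE_1,\cE_2$. Then $Y$ equals $2(1-1/|\cE|)$ times the average of $\av{\sum_{a\in\cE_2}u_a}_{\cE_1}$. Apply (i) and Jensen's inequality.
\end{proof}

The second proposition compares long blocks with independent ones. Put $\nu=k\kappa/2$.

\begin{proposition}\label{prop:replace}
Let $\cP$ be a family of $N$ disjoint intervals of length $b$. There is a sequence $z^*$, equal to $z$ outside $\cP$, whose blocks $z_a^*$ have the laws of $z_a$ and are independent of each other and of the outside, with the following properties.
\begin{enumerate}[\rm(i)]
\item $\Prob(d_H(z,z^*)>4Nb^\kappa)\le CNb^{-2\nu}$.
\item Let $a\in\cP$, and let $f,f'$ be $2$-Lipschitz kernels that do not depend on $z_a$. If $\Av_\cP f'=0$ and $|f-f'|\le C_1Nb^{1/2-\kappa}$, then
\[
\E\bigl|\av f_a(z)-\av{f'}_a(z^*)\bigr|\le CN^3b^{-\nu}.
\]
\end{enumerate}
\end{proposition}
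\begin{proof}
Call the first and last $g=\lceil b^\kappa\rceil$ sites of a block its margin, and the rest its interior. By Lemma~\ref{lem:block}, a maximal coupling conditional on the outside produces independent interiors that agree with those of $z$, except with probability $3N\phi_{g+1}$. Complete each block of $z^*$ according to its conditional law given its interior. This proves (i).

For (ii), let $z^\circ$ be $z$ with all margins replaced by a fixed symbol. Let $a^\circ$ be the interior of $a$, and put $X(z)=b^{-1}\sum_{i\in a^\circ}f'(z^\circ;z_i)$. Then $X(z)=X(z^*)$ when the coupling succeeds, and
\begin{equation}\label{eq:two}
\av f_a-X=\frac1b\sum_{i\in a^\circ}\bigl(f(z;z_i)-f'(z^\circ;z_i)\bigr)+\frac1b\sum_{i\in a\setminus a^\circ}f(z;z_i).
\end{equation}
The kernel in the first sum does not depend on $z_a$ and is bounded by $CNb^{1/2-\kappa}$. Up to total variation $3\phi_{g+1}$, the interior of $a$ is independent of all coordinates outside $a$. Under independence, the first term has $L^1$ norm at most $CNb^{-\kappa}$ by Proposition~\ref{prop:conc}(ii).

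For the second sum, fix $i$ and let $g'=\lceil\sqrt b\rceil$. In the first argument of $f'$, freeze margins of width $g'$ in all blocks, and all sites within distance $g'$ of $i$. The resulting kernel is within $CN\sqrt b$ of both $f$ and $f'$, and it is bounded by $2Nb$. Up to total variation $3N\phi_{g'+1}$, the observation $z_i$, the shortened blocks other than $a$, and the remaining outside are independent. Under independence, the frozen kernel evaluated at $z_i$ has $L^1$ norm at most $CN\sqrt b$, by $\Av_\cP f'=0$ and Proposition~\ref{prop:conc}(i). Therefore
\[
\E|f(z;z_i)|\le CN\sqrt b+CN^2b\,\phi_{g'+1}\le CN^2b^{1-k/2}.
\]
So the second term of \eqref{eq:two} has $L^1$ norm at most $CN^2b^{-3\kappa}$.

The same estimates apply to $\av{f'}_a(z^*)-X(z^*)$, where the independence is exact. Writing $W=\av f_a(z)-\av{f'}_a(z^*)$, we have shown that
\[
\E\min(1,|W|)\le\eta:=CN^2b^{-2\nu}.
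\]

It remains to bound a second moment. We have $|f|\le CNb$, so $\av f_a$ is $CN$-Lipschitz. Whenever the blocks are independent of each other and of the outside, Proposition~\ref{prop:conc}(ii) and \eqref{eq:square} give $\E\exp(c|\av f_a|/N)\le C$, and likewise for $f'$. By \eqref{eq:transfer}, the bound $C^N$ holds under the original law, with a smaller $c$. Hence $\|W\|_{L^2}\le CN^2$, and $\E|W|\le\eta+\|W\|_{L^2}\sqrt\eta\le CN^3b^{-\nu}$.
\end{proof}

The third proposition describes the passage from one scale to the next. Fix a $1$-Lipschitz kernel $h$ and the integer $K=\lceil64^{1/\nu}\rceil$. For a family $\cD$ of disjoint intervals of equal length and total length $m$, define
\begin{align*}
T(\cD)&=\av{\Av_\cD h}_\cD+Q_\cD(u),\qquad u_a=\Av_{\cD\setminus\{a\}}h-\Av_\cD h,\\
V(\cD)&=m^{-1}\Av_\cD\|h-\Av_\cD h\|^2 .
\end{align*}
The statistic $T(\cD)$ is a hold-out error with a first-order correction for the held-out blocks. The potential $V(\cD)$ depends only on the coordinates outside $\cD$, and $0\le V(\cD)\le C$ by Proposition~\ref{prop:conc}(i).

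Let $\cD$ have $r\ge8$ members of length $K'b$, where $r$ is a power of two and $K'\in\{1,K\}$. Let $\cP$ be obtained by splitting each member into $K'$ children of length $b$, and let $z^*$ be given by Proposition~\ref{prop:replace}. We make the following uniform random choices, independently of the data:
\begin{itemize}
\item a half $\cE$ of $\cD$, which is discarded;
\item one child of each remaining member, which together form the family $\cD'$;
\item a half $\cE'$ of $\cD'$.
\end{itemize}
We denote the expectation over such choices by $\E_\omega$.

\begin{proposition}\label{prop:step}
Put $\varepsilon=r^4b^{-\nu}$. There are a constant $\lambda\in(0,1]$ depending only on $k$, a function $Y$ of $z$ and the choices, a function $\varrho$ of $z$, and a function $D\in[0,C]$ of the coordinates outside $\cD$, with the following properties.
\begin{enumerate}[\rm(i)]
\item $\E_\omega T(\cD')=T(\cD)+\E_\omega Y+\varrho$. Here $\E|\varrho|\le C(r^{-1/2}+\varepsilon)$, and $\varrho=0$ if $K'=1$.
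\item $Y$ does not depend on the coordinates in $\cD'\setminus\cE'$, and
\[
\Av_\cP e^{\lambda Y}\le1+C(D+1/r),\qquad\E|Y(z)-Y(z^*)|\le C\varepsilon .
\]
\item $\E_\omega\Av_\cP V(\cD')\ge V(\cD)+D/2-C\varepsilon$, and $\E|V(\cD')(z)-V(\cD')(z^*)|\le C\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $N=K'r$ and $m=Nb$. With the outside coordinates fixed, let $h=\sum_{S\subset\cP}h_S$ be the decomposition of Lemma~\ref{lem:anova}. Write $h_a=h_{\{a\}}$, and set
\[
D=\frac1m\sum_{|S|\ge2}\Av_\cP\|h_S\|^2\le V(\cP)\le C .
\]
For $a\in\cD'$ and $A\in\cD$, identifying $A$ with its set of children, put
\[
\Delta=\sum_{\substack{|S|\ge2\\S\cap\cD'=\emptyset}}h_S,\qquad
v_a=\sum_{\substack{|S|\ge2\\S\cap\cD'=\{a\}}}h_S,\qquad
w_A=\sum_{\substack{|S|\ge2\\S\subset A}}h_S .
\]
Equivalently,
\begin{equation}\label{eq:forms}
\begin{gathered}
\Delta=\Av_{\cD'}h-h_\emptyset-\sum_{a\in\cP\setminus\cD'}h_a,\qquad
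v_a=\Av_{\cD'\setminus\{a\}}h-\Av_{\cD'}h-h_a,\\
w_A=\Av_{\cP\setminus A}h-h_\emptyset-\sum_{a\in A}h_a .
\end{gathered}
\end{equation}

\emph{The identity.} By the definition of $T$,
\[
T(\cD')=\frac1{|\cD'|}\sum_{a\in\cD'}\Bigl\langle h_\emptyset+\sum_{a'\in\cP\setminus\{a\}}h_{a'}\Bigr\rangle_a+\av\Delta_{\cD'}+Q_{\cD'}(v).
\]
Each child belongs to $\cD'$ with the same probability $q=1/(2K')$, so the first term averages to $T(\cP)$. Let $\widetilde T(\cD)$ be defined like $T(\cD)$, but with every resampled member of $\cD$ cut into its children. Separating the pairs of children with a common parent from the other pairs, we get
\[
T(\cP)=\widetilde T(\cD)-Q_\cD(w)+\Sigma,\qquad\Sigma=\frac1N\sum_{A\in\cD}\ \sum_{\substack{a,a'\in A\\a\ne a'}}\av{h_{a'}}_a .
\]
On a family of size $s$, the statistic $Q$ equals $\theta_s=(s-1)/(s/2-1)$ times its average over the halves of the family. Here $\theta_s\le3$ for $s\ge4$. Hence the identity in (i) holds with
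\[
Y=\av\Delta_{\cE'}+\theta_{r/2}Q_{\cE'}(v)-\theta_rQ_\cE(w),\qquad\varrho=\Sigma+\widetilde T(\cD)-T(\cD).
\]
By inspection, $\varrho=0$ when $K'=1$, and $Y$ does not involve the blocks of $\cD'\setminus\cE'$.

\emph{The exponential moment.} Give the children their product law. By \eqref{eq:forms}, $\Delta$ is $2$-Lipschitz in the coordinates of $\cP$, $v_a$ is $2$-Lipschitz in $z_a$, and $w_A$ is $2$-Lipschitz in $z_A$. By orthogonality, each of
\[
\|\Delta\|^2,\qquad\sum_{a\in\cD'}\|v_a\|^2,\qquad\sum_{A\in\cD}\|w_A\|^2
\]
has mean at most $mD$. Apply Proposition~\ref{prop:chaos} to the three terms of $Y$. For the second term, do so conditionally on the children outside $\cD'$, and then integrate over these. Convexity of the exponential gives the first bound in (ii).

\emph{The errors.} By \eqref{eq:forms}, $Y$ and $\Sigma$ are linear combinations of terms $\av{\Av_\cA h-\Av_\cP h}_a$ with $a\in\cA\subset\cP$. The absolute values of the coefficients sum to at most $Cr$. By Proposition~\ref{prop:replace}(ii), replacing $z$ by $z^*$ changes $Y$ and $\Sigma$ by at most $C\varepsilon$ in $L^1$.

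Given the outside, $N\Sigma(z^*)$ is a sum of $r$ independent centered variables, whose second moments are at most $C$ by Proposition~\ref{prop:conc}. So $\E|\Sigma|\le C(r^{-1/2}+\varepsilon)$. The difference $\widetilde T(\cD)-T(\cD)$ is a combination, again of total weight at most $Cr$, of terms $\av f_a$ in which $f$ is $2$-Lipschitz and does not depend on $z_a$. By \eqref{eq:cut}, $|f|\le C_1Nb^{1/2-\kappa}$. Proposition~\ref{prop:replace}(ii) with $f'=0$ bounds the $L^1$ norm of this difference by $C\varepsilon$. This completes (i) and (ii).

\emph{The potential.} Two distinct children both belong to $\cD'$ with probability at most $q^2\le q/2$. Hence a set $S$ with $|S|\ge2$ meets $\cD'$ with probability at least $3q/2$, and
\[
\E_\omega\Av_\cP V(\cD')=\frac1{qm}\sum_S\Prob(S\cap\cD'\ne\emptyset)\,\Av_\cP\|h_S\|^2\ge V(\cP)+\frac D2 .
\]

To compare $V(\cP)$ with $V(\cD)$, fix $\zeta$, and let $F,F'$ be the centered values of $h(\cdot\,;\zeta)$ under the two product laws. By \eqref{eq:cut} and Kantorovich duality, they can be coupled with $\E|F-F'|\le CNb^{1/2-\kappa}$. Proposition~\ref{prop:conc}(i) then gives
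\[
|\E F^2-\E F'^2|\le(\E|F-F'|)^{1/2}\bigl(\E(|F|+|F'|)^3\bigr)^{1/2}\le CmN^{1/4}b^{-\kappa/2}.
\]
So $|V(\cP)-V(\cD)|\le C\varepsilon$. Finally, $V(\cD')^{1/2}$ is bounded and $(C/\sqrt m)$-Lipschitz. The last assertion therefore follows from Proposition~\ref{prop:replace}(i).
\end{proof}

We now state and prove the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1} and~\ref{A2}, there is a constant $C_k$, depending only on $k$, such that for all $p\ge1$,
\[
\|\gen(z)\|_{L^p}\le C_k\left(\tau\gamma p+L\sqrt{\frac{\tau p}n}\right).
\]
Consequently, \eqref{eq:main} holds with probability at least $1-\delta$, for every $\delta\in(0,1)$.
\end{theorem}
\begin{proof}
The second statement follows from the first by Markov's inequality with $p=\log(e/\delta)$, after enlarging $C_k$.

\emph{Step 1: normalization.} We may take $\gamma>0$ and, by Lemma~\ref{lem:finite}, $Z$ finite. Put $\tau'=\lceil100^{1/k}\tau\rceil$. Since $|\gen|\le L$, we may assume $n\ge\tau'$.

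Append independent samples from $\rho$, which the algorithm ignores, until the length has the form $\tau'(2K)^{j_1}\le2Kn$. This does not increase the mixing coefficients. By Hoeffding's inequality, the centered losses at the appended points have a sum with $L^p$ norm at most $CL\sqrt{pn}$. So it suffices to treat the longer sequence.

Regard groups of $\tau'$ consecutive observations as single observations, and fix a position $s\in[\tau']$. Let $H$ consist of the $\rho$-centered functions of the $s$-th entry of a group. The grouped sequence is regular. The centered loss at the $s$-th entry, divided by $2\tau'\gamma$, is a $1$-Lipschitz kernel bounded by $L'=L/(2\tau'\gamma)$.

It is therefore enough to prove the following. For a regular sequence of length $n=(2K)^{j_1}$ and a $1$-Lipschitz kernel with $|h|\le L'$,
\begin{equation}\label{eq:goal}
\Prob\Bigl(\av h_{[n]}>C\bigl(p+L'\sqrt{p/n}\bigr)\Bigr)\le Ce^{-p}\qquad\text{for all }p\ge1.
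\end{equation}
Indeed, we then apply \eqref{eq:goal} to $\pm h$, integrate the tails, and average over $s$ by Minkowski's inequality.

Fix $p$ and put $j_0=\lceil3p\rceil$. If $j_1\le j_0$, then $\log(2n)\le Cp$. In that case \eqref{eq:goal} follows from Proposition~\ref{prop:weak} for $h-\E h$ and Proposition~\ref{prop:conc}(i) for $\av{\E h}_{[n]}$. From now on, let $j_1>j_0$.

\emph{Step 2: the scales.} Let $\cD_{j_1}$ be the partition of $[n]$ into $2^{j_1}$ intervals of length $K^{j_1}$. Pass from $\cD_j$ to $\cD_{j-1}$ as above, down to $\cD_1$, with $K'=K$ for $j>j_0$ and $K'=1$ otherwise. Thus $\cD_j$ has $2^j$ members of length $K^J$, where we abbreviate $J=\max(j,j_0)$.

For $3\le j\le j_1$, apply Proposition~\ref{prop:step} to $\cD_j$, taking for $\cE'$ the half of $\cD_{j-1}$ that is discarded in the following step. This gives $Y_j$, $\varrho_j$ and $D_j$. By the choice of $K$, the error parameter satisfies $\varepsilon_j\le C4^{-J}$. Every site is equally likely to lie in $\cD_2$, so for every $z$,
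\begin{equation}\label{eq:tel}
\av h_{[n]}=T(\cD_{j_1})+\E_\omega\bigl[\av h_{\cD_2}-T(\cD_2)\bigr]+\E_\omega\sum_{j>j_0}\varrho_j+\E_\omega\sum_{j=3}^{j_1}Y_j .
\end{equation}
We bound each of the four terms outside an event of probability $Ce^{-p}$.

\emph{Step 3: the first three terms.} The function $\Av_{\cD_{j_1}}h$ is deterministic and bounded by $L'$. So its empirical average is at most $CL'\sqrt{p/n}$, by Proposition~\ref{prop:conc}(i). By Propositions~\ref{prop:replace} and~\ref{prop:chaos}, the other part of $T(\cD_{j_1})$ is within $C4^{-j_1}$ in $L^1$ of a variable with a bounded exponential moment. It is therefore at most $Cp$.

For the second term, use the decomposition of Lemma~\ref{lem:anova} with respect to the four blocks of $\cD_2$:
\[
\av h_{\cD_2}-T(\cD_2)=\Bigl\langle h-h_\emptyset-\sum_{a\in\cD_2}h_a\Bigr\rangle_{\cD_2}+\frac14\sum_{a\in\cD_2}\av{h_a}_a .
\]
These kernels are $C$-Lipschitz and bounded by $CK^{j_0}$, so the whole expression is $C$-Lipschitz. After cutting at the endpoints of the four blocks and fixing the outside, the kernels have mean zero. Proposition~\ref{prop:weak}, H\"older's inequality and \eqref{eq:transfer} bound an exponential moment of the expression by $e^{Cj_0}$. By the inequalities of Jensen and Markov, the second term of \eqref{eq:tel} is at most $Cp$.

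The third term has $L^1$ norm at most $C2^{-j_0/2}\le Ce^{-p}$, so it is at most $1$.

\emph{Step 4: the sum over scales.} Let $\cG_j$ be generated by the choices leading to $\cD_j$ and by the coordinates outside $\cD_j$. These $\sigma$-fields grow as $j$ decreases, and $Y_j$ is $\cG_{j-2}$-measurable. Put $W_j=\min(e^{\lambda Y_j},2^J)$. This is a function of $Y_j$ with slope at most $2^J$. So Proposition~\ref{prop:step}(ii) gives
\[
\E[W_j\mid\cG_j]\le1+C(D_j+2^{-j})+\xi_j,\qquad\lambda Y_j=\log W_j+\xi_j',
\]
where $\xi_j,\xi_j'\ge0$ have means at most $C2^{-J}$. For $\xi'_j=(\lambda Y_j-J\log2)_+$, this uses the bounded exponential moment of $Y_j(z^*)$.

Let $\Pi_0$ and $\Pi_1$ be the products of $W_j/\E[W_j\mid\cG_j]$ over even and odd $j$ respectively. Both have mean one, and
\begin{equation}\label{eq:sumY}
\lambda\sum_jY_j\le\log\Pi_0+\log\Pi_1+C+C\sum_jD_j+\sum_j(\xi_j+\xi_j').
\end{equation}

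Choose a constant $C_0$ so that $\Psi_j=C_0-V(\cD_j)$ lies in $[1,C_0]$. By Proposition~\ref{prop:step}(iii),
\[
\E[\Psi_{j-1}\mid\cG_j]\le\Psi_j-\frac{D_j}2+\xi_j''\le\Psi_j\exp\Bigl(-\frac{D_j}{2C_0}+\xi_j''\Bigr),
\]
where $\xi_j''\ge0$ has mean at most $C4^{-J}$. The product $\Pi_2=\prod_j\Psi_{j-1}/\E[\Psi_{j-1}\mid\cG_j]$ has mean one. The factors $\Psi_{j-1}/\Psi_j$ telescope, and therefore
\begin{equation}\label{eq:sumD}
\sum_jD_j\le2C_0\Bigl(\log\Pi_2+\log C_0+\sum_j\xi_j''\Bigr).
\end{equation}

Insert \eqref{eq:sumD} into \eqref{eq:sumY} and apply $\E_\omega$. For $i=0,1,2$, we have $\E_\omega\log\Pi_i\le\log\E_\omega\Pi_i\le p$, except with probability $e^{-p}$. The error terms have total mean at most $C\sum_j2^{-J}\le Cj_02^{-j_0}\le Ce^{-p}$. Hence the last term of \eqref{eq:tel} is at most $Cp$, except with probability $Ce^{-p}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
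The proof does not use the result of \cite{NN1}. For independent observations it gives a second proof of that result, with a larger constant.
\end{remark}

\section{Optimality and learning rates}\label{sec:rates}
We first observe that Theorem~\ref{thm:main} has the correct order in all parameters.

\begin{proposition}
Let $\tau$ be an integer dividing $n$, and let $p\ge1$. Up to factors depending only on $k$, the supremum of $\|\gen(z)\|_{L^p}$ under Assumptions~\ref{A1} and~\ref{A2} equals
\[
\min\Bigl\{L,\ \tau\gamma p+L\sqrt{\tau p/n}\Bigr\}.
\]
\end{proposition}
\begin{proof}
Only the lower bound remains. Take independent observations $y_1,\dots,y_{n/\tau}$ and a $(\tau\gamma)$-stable loss $\ell'$ as in Lemma~\ref{lem:lower}. Put $z_i=y_{\lceil i/\tau\rceil}$. Then $\phi_t=0$ for $t\ge\tau$, so Assumption~\ref{A1} holds for every $k$. The loss
\[
\ell(z;\zeta)=\frac1\tau\sum_{s=1}^\tau\ell'\bigl((z_s,z_{s+\tau},\dots,z_{s+n-\tau});\zeta\bigr)
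\]
is $\gamma$-stable, and its generalization error on $z$ equals that of $\ell'$ on $y$.
\end{proof}

Now let $\mathcal W$ be the closed ball of radius $B$ about the origin in a separable Hilbert space. Let $f(w;\zeta)$ be measurable in $\zeta$, and convex and $G$-Lipschitz in $w$ for the Hilbert norm. Assume that $F(w)=\int f(w;\zeta)\,d\rho(\zeta)$ is finite.

\begin{theorem}\label{thm:erm}
Let Assumption~\ref{A1} hold, let $\delta\in(0,1)$, and put $p=\log(e/\delta)$. Let $\widehat w$ minimize
\[
\frac1n\sum_{i=1}^nf(w;z_i)+\frac\lambda2\|w\|^2\quad\text{over }\mathcal W,\qquad\lambda=\frac GB\sqrt{\frac{\tau p}n}.
\]
Then, with probability at least $1-\delta$,
\[
F(\widehat w)-\min_{\mathcal W}F\le C_kGB\sqrt{\frac{\tau\log(e/\delta)}n}.
\]
\end{theorem}
\begin{proof}
The algorithm is uniformly stable with $\gamma=4G^2/(\lambda n)$; see \cite{BE,SSSS}. The shifted loss $f(w;\zeta)-f(0;\zeta)+GB$ lies in $[0,2GB]$. Apply Theorem~\ref{thm:main} to $\widehat w$, and also to the constant algorithm that returns a minimizer $w^\star$ of $F$. The empirical risk of $\widehat w$ exceeds that of $w^\star$ by at most $\lambda B^2/2$. So the excess risk is at most
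\[
\frac{\lambda B^2}2+C_k\left(\frac{\tau G^2p}{\lambda n}+GB\sqrt{\frac{\tau p}n}\right),
\]
and the choice of $\lambda$ gives the claim.
\end{proof}

\begin{remark}
For fixed $\tau$ and $\delta$, this algorithm has $\gamma$ of order $n^{-1/2}$. In this regime the bound of \cite{MR} does not tend to zero, and a factor $\log n$ in the stability term would worsen the rate.
\end{remark}

\section{Conclusion}
For uniformly stable algorithms, $\phi$-mixing with $\phi_t\le(\tau/t)^k$ is no more harmful than repeating each independent observation $\tau$ times, up to a constant depending on $k$. This holds for every $k>0$ and for all moments of the generalization error.

Our constant grows quickly as $k\to0$, and we have not tried to optimize it. The proof uses polynomial decay to ensure that only $O(\log(1/\delta))$ scales are too short to be decoupled at confidence $1-\delta$. It does not give \eqref{eq:main} for coefficients that decay more slowly than every power of $t$.

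\appendix
\section{Auxiliary results}\label{app}

\begin{lemma}[see \cite{Bra}]\label{lem:cov}
If $X$ and $Y$ are square integrable and measurable with respect to $\mathcal F$ and $\cG$ respectively, then $|\operatorname{Cov}(X,Y)|\le2\phi(\mathcal F,\cG)^{1/2}\|X\|_{L^2}\|Y\|_{L^2}$.
\end{lemma}

The following is a form of the independent block estimate \cite{Yu}.

\begin{lemma}\label{lem:block}
Let $I_1,\dots,I_N$ be intervals and let $O$ be a further set of indices, any two of these sets being at distance greater than $g$. The joint law of $z_{I_1},\dots,z_{I_N},z_O$ is within total variation distance $3N\phi_{g+1}$ of the product of their $N+1$ laws.
\end{lemma}
\begin{proof}
The intervals divide $O$ into at most $N+1$ parts. Detach these parts and the intervals one at a time, from last to first. This changes the law by at most $2N\phi_{g+1}$. Restoring the joint law of $z_O$ costs at most $N\phi_{g+1}$.
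\end{proof}

\begin{lemma}[Hoeffding decomposition; see \cite{ES}]\label{lem:anova}
For a family $\cP$ of disjoint intervals and $S\subset\cP$, let
\[
h_S=\prod_{a\in S}(\mathrm{Id}-\Av_{\{a\}})\,\Av_{\cP\setminus S}h .
\]
With the outside coordinates fixed, $h_S$ depends only on the blocks in $S$ and has mean zero in each of them. The $h_S$ are orthogonal under the product law, and $\Av_\cA h=\sum_{S\cap\cA=\emptyset}h_S$ pointwise for every $\cA\subset\cP$.
\end{lemma}

\begin{lemma}[\cite{NN2}]\label{lem:lower}
For all $n\ge1$, $L>0$, $\gamma\ge0$ and $p\ge1$, there are an i.i.d.\ learning problem and a $\gamma$-uniformly stable algorithm with losses in $[0,L]$ such that
\[
\|\gen\|_{L^p}\ge c\min\{L,\gamma p+L\sqrt{p/n}\},
\]
where $c>0$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:finite}
It suffices to prove the moment bound of Theorem~\ref{thm:main} for finite $Z$.
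\end{lemma}
\begin{proof}
For sequences of length $n+1$, put
\[
d(u,v)=\gamma\,|\{i\le n:u_i\ne v_i\}|+L1_{u_{n+1}\ne v_{n+1}},
\]
so that $|\ell(u)-\ell(v)|\le d(u,v)$. Let $\zeta\sim\rho$ be independent of $z$, and fix $\eta>0$. By Lusin's theorem, $\ell$ is continuous on a compact set $\mathcal K$ that contains each of $(z,\zeta),(z,z_1),\dots,(z,z_n)$ with probability at least $1-\eta$.

Let $\pi$ map each point of $Z$ to its cell in a finite Borel partition. If the partition is sufficiently fine on the coordinate projections of $\mathcal K$, then
\[
|\ell(u)-\ell(v)|\le d(\pi u,\pi v)+\eta\qquad\text{for }u,v\in\mathcal K .
\]
Otherwise, as the mesh tends to zero, we could extract convergent counterexamples whose cells agree on a fixed set of coordinates. Their limits would agree on this set and would violate $|\ell(u)-\ell(v)|\le d(u,v)$.

The function $\ell'(w)=\min\{L,\inf_{v\in\mathcal K}(\ell(v)+d(w,\pi v))\}$ satisfies Assumption~\ref{A2}, and $|\ell'(\pi u)-\ell(u)|\le\eta$ on $\mathcal K$. The sequence $\pi z$ satisfies Assumption~\ref{A1}. The two generalization errors are bounded by $L$ and differ by at most $2\eta(1+L)$ in $L^1$. Letting $\eta\to0$ completes the proof.
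\end{proof}

\end{document}
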